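\documentclass{article}

\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\gen}{\mathcal{L}}

\title{A Short Proof of Stochastic Stabilization of the Brockett Integrator based on a Polynomial Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the result of Nishimura, Tanaka, Wakasa, and Yamashita that a continuous feedback law containing one Wiener process stabilizes the Brockett integrator globally and asymptotically in probability. All controllable values of the parameters are covered. The diffusion coefficient may be any $C^1$ map that vanishes at the origin and at no other point of the $x_3$-axis. The proof rests on one inequality for a polynomial Lyapunov function and an explicit feedback law. This function replaces the original one, which is shown to fail for the chained system. For a suitable diffusion coefficient, the whole feedback law is polynomial.
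\end{abstract}

\section{Introduction}

This paper simplifies the proof that white noise in the control inputs can stabilize the Brockett integrator.

Controllability does not guarantee a continuous time-invariant stabilizer, and the Brockett integrator is the standard counterexample \cite{brockett}. Deterministic remedies include time-varying laws \cite{sordalen} and discontinuous laws \cite{bloch,clarke,malisoff}. Nishimura, Tanaka, Wakasa, and Yamashita \cite{ntwy} proposed to keep the law continuous and time-invariant, and to add a Gaussian white noise. Later studies treated general noise-based designs \cite{hoshino-thesis,hoshino}, artificial Wiener processes \cite{nishimura}, non-smooth stochastic Lyapunov functions \cite{uto}, laws with two Wiener processes \cite{do}, and partial stabilization \cite{zuyev}. Elementary smooth stochastic laws were recently obtained for fully actuated systems in \cite{elamvazhuthi}, where the nonholonomic case is left for future work.

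The argument of \cite{ntwy}, which is the closest to this paper, has three stages. A function with a state-dependent exponent is proposed as a stochastic control Lyapunov function. It is inserted into Sontag's formula \cite{sontag}. The continuity of the resulting quotient at the origin is then studied through limits with logarithmic terms and a theorem of Florchinger \cite{florchinger}. Here, the three stages are replaced by one application of Ito's formula and the Cauchy--Schwarz inequality. The feedback law contains no quotient, so its continuity is evident. Moreover, the sign condition and the two limit conditions that \cite{ntwy} imposes on the diffusion coefficient are dropped.

The paper proceeds as follows. Subsection~\ref{subsec:idea} explains the idea. Section~\ref{sec:pre} collects the definitions and the standard Lyapunov test. Section~\ref{sec:main} recalls the general sufficient condition of \cite{ntwy} and proves the main result, Theorem~\ref{the:main}. Section~\ref{sec:example} writes out a polynomial stabilizer, and Section~\ref{sec:conclusion} concludes.

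Throughout, $|\cdot|$ is the Euclidean norm, $L_gV:=(\partial V/\partial x)g$, and $w$ is a scalar standard Wiener process. Ito and Stratonovich differentials are written $\sigma\,dw$ and $\sigma\circ dw$. For $y=(y_1,y_2)^T$, let $Jy:=(-y_2,y_1)^T$.

\begin{remark}
All comments on \cite{ntwy}, and all statement and equation numbers quoted from it, refer to the arXiv version. The works \cite{do,hoshino-thesis,hoshino,nishimura,uto} are cited for context; their full texts were not consulted.
\end{remark}

\subsection{Motivation}\label{subsec:idea}

The system under study is
\begin{align}\label{eq:brockett}
\dot x=g(x)u_c,\quad
g(x)=\begin{bmatrix} b_1&0\\ 0&b_2\\ b_3x_2&-b_4x_1\end{bmatrix},\quad
b_1b_2(b_1b_4+b_2b_3)\neq0 .
\end{align}
With $\alpha:=b_2b_3$ and $\beta:=b_1b_4$, define
\begin{align}\label{eq:coord}
y:=\Big(\frac{x_1}{b_1},\frac{x_2}{b_2}\Big)^T,\qquad
z:=\frac{2(\alpha-\beta)y_1y_2-4x_3}{\alpha+\beta}.
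\end{align}
The map $x\mapsto(y,z)$ is polynomial, has a polynomial inverse, and fixes the origin. It brings \eqref{eq:brockett} to the usual symmetric form $\dot y=u_c$, $\dot z=2(Jy)^Tu_c$, and it sends the axis $M:=\{x_1=x_2=0\}$ to $\{y=0\}$. Let
\begin{align}\label{eq:V}
X:=|y|^2,\qquad N:=X+z^2,\qquad V:=(X-z^2)^2+z^2 .
\end{align}
The polynomial $V$ vanishes only at the origin. It is proper, because a bound on $V$ bounds first $z$ and then $X$.

At a nonzero point of $M$, the function $V$ decreases as $X$ grows. A noise of intensity $B$ increases $X$ at the mean rate $|B|^2$, so it is helpful there. Every harmful term produced by the noise turns out to contain the factor $X|B|^2$, which is locally $O(XN)$ when $B$ is $C^1$ and $B(0)=0$. On the other hand, the input $u_c=-(1+4z^2)y-2zJy$ gives exactly $\dot V=-4XN$. A locally bounded gain therefore absorbs all the harmful terms.

\begin{remark}
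The use of noise together with a function that is concave across $M$ is due to \cite{ntwy}, as is the pre-feedback $v$ in \eqref{eq:input} below. The function $V$ is a smooth analogue of the non-smooth deterministic control Lyapunov function $(|y|-|z|)^2+z^2$; see \cite{clarke,malisoff}. Feedback laws made of a radial and a rotational part appear in \cite{bloch}.
\end{remark}

\section{Preliminary Discussion}\label{sec:pre}

The material of this section is standard.

\subsection{Stochastic Lyapunov Theory}

For an Ito equation
\begin{align}\label{eq:sde}
dx=a(x)\,dt+\sigma(x)\,dw,\qquad x(0)=x_0\in\R^n,
\end{align}
the infinitesimal generator is $\gen V:=L_aV+\frac12\sigma^T(\partial^2V/\partial x^2)\sigma$. If a control term $g(x)u$ is added to the drift, then $L_gV\,u$ is added to $\gen V$.

\begin{definition}[\cite{hasminskii}]
The origin of \eqref{eq:sde} is \emph{globally asymptotically stable in probability} if $\pr\{\sup_{t\ge0}|x(t)|>\epsilon\}\to0$ as $x_0\to0$ for each $\epsilon>0$, and $x(t)\to0$ almost surely for each $x_0$.
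\end{definition}

\begin{definition}[cf.\ \cite{florchinger,ntwy}]\label{def:sclf}
A twice differentiable positive definite function $V$ is a \emph{stochastic control Lyapunov function} if $\gen V<0$ at each $x\ne0$ where $L_gV=0$. It has the \emph{small control property} if inputs $u(x)$ giving $\gen V<0$ for $x\neq0$ can be chosen locally bounded and with $u(x)\to0$ as $x\to0$.
\end{definition}

Properness on $\R^n$ is stated separately where it is needed. The next lemma is the classical test of Hasminskii and Kushner \cite{hasminskii,kushner}. Its proof is recalled because the coefficients used below are not globally Lipschitz.

\begin{lemma}\label{lem:test}
Let $a$ and $\sigma$ be continuous, zero at the origin, and locally Lipschitz on $\R^n\setminus\{0\}$. Let $V\in C^2(\R^n)$ be positive definite and proper, with $\gen V<0$ for $x\ne0$. Then \eqref{eq:sde} has a unique solution on $[0,\infty)$, and the origin is globally asymptotically stable in probability.
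\end{lemma}

\begin{proof}
Along any solution, $V(x(t))$ is a nonnegative local supermartingale, so no solution can leave the origin. For $x_0\ne0$, a unique solution exists up to the time $T\le\infty$ by which it has left every compact subset of $\R^n\setminus\{0\}$. By Ito's formula,
\begin{align*}
V(x(t))+\int_0^t|\gen V(x(s))|\,ds
\end{align*}
is a nonnegative continuous local martingale on $[0,T)$. Hence $\pr\{\sup_tV(x(t))\ge m\}\le V(x_0)/m$ for $m>0$, which gives stability. Also, this local martingale converges almost surely as $t\uparrow T$. Since the integral is monotone, both summands have finite limits.

If the limit of $V(x(t))$ were positive, the path would stay in a compact subset of $\R^n\setminus\{0\}$. Then $T=\infty$ and the integral would diverge. Thus $x(t)\to0$ as $t\uparrow T$, and if $T<\infty$ the solution continues as $x\equiv0$.
\end{proof}

\subsection{Wong--Zakai Correction}

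As in \cite{ntwy}, noise in an input is interpreted in the Stratonovich sense, a choice motivated by \cite{wong}. Thus, for $\sigma\in C^1$, the equation $dx=a\,dt+\sigma\circ dw$ means
\begin{align}\label{eq:wz}
dx=\Big\{a+\frac12\frac{\partial\sigma}{\partial x}\sigma\Big\}dt+\sigma\,dw .
\end{align}

\section{Stochastic Stabilization}\label{sec:main}

\subsection{Sufficient Condition for Input-Affine Systems}

The general condition of \cite[Theorem 4]{ntwy} is a direct reading of Definition~\ref{def:sclf}, as its authors note. It is recorded for completeness and is not used later.

\begin{theorem}\label{the:general}
Consider $\dot x=f(x)+g(x)u_c$ with $u_c\,dt=u\,dt+B(x)\circ dw$, where $g$ and $B$ are $C^1$ and $B(0)=0$. Put $\sigma:=gB$. A twice differentiable positive definite function $V$ is a stochastic control Lyapunov function if
\begin{align}\label{eq:general}
L_fV+\frac12\frac{\partial V}{\partial x}\frac{\partial\sigma}{\partial x}\sigma
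+\frac12\sigma^T\frac{\partial^2V}{\partial x^2}\sigma<0
\end{align}
at each $x\neq0$ where $L_gV=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:wz}, the left-hand side of \eqref{eq:general} equals $\gen V-L_gV\,u$.
\end{proof}

\subsection{Continuous Stabilizer for the Brockett Integrator}

Let $B=(B_1,B_2)^T:\R^3\to\R^2$ satisfy
\begin{align}\label{eq:B}
B\in C^1,\qquad B(0)=0,\qquad B(x)\ne0\ \text{ for }x\in M\setminus\{0\},
\end{align}
and apply to \eqref{eq:brockett} the input
\begin{align}\label{eq:input}
u_c\,dt=\{u+v(x)\}\,dt+B(x)\circ dw,\qquad
v:=-\frac12\frac{\partial B}{\partial x}\,gB .
\end{align}
As a function of $(y,z)$, the map $B$ is $C^1$ and vanishes at the origin, so $|B|^2/N$ is bounded on bounded subsets of $\R^3\setminus\{0\}$. A partition of unity therefore gives a smooth function $c:\R^3\to[0,\infty)$ with
\begin{align}\label{eq:c}
|B|^2\le cN .
\end{align}
For example, $B=(z,0)^T$ satisfies \eqref{eq:B} and admits $c=1$.

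\begin{theorem}\label{the:main}
Consider \eqref{eq:brockett} with the input \eqref{eq:input}, where $B$ satisfies \eqref{eq:B}. Let $c$ be a smooth function satisfying \eqref{eq:c}. Under the smooth law
\begin{align}\label{eq:law}
u=u_*:=-k\,\{(1+4z^2)y+2zJy\},\qquad k:=1+(3+6z^2)c,
\end{align}
the polynomial $V$ in \eqref{eq:V} satisfies
\begin{align}\label{eq:key}
\gen V\le-2N\,(2X+|B|^2)<0\qquad(x\ne0).
\end{align}
Consequently:
\begin{enumerate}
\item $V$ is a proper stochastic control Lyapunov function with the small control property.
\item The coefficients $u_*+v$ and $B$ of the feedback law are continuous on $\R^3$ and vanish at the origin.
\item The closed-loop system has a unique solution on $[0,\infty)$ for each initial state, and its origin is globally asymptotically stable in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
In \eqref{eq:wz} with $\sigma=gB$, the term $gv$ cancels the derivatives of $B$. What remains is the Ito system
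\begin{align}\label{eq:ito}
dy=u\,dt+B\,dw,\qquad
dx_3=\alpha y_2\,dy_1-\beta y_1\,dy_2+\tfrac12(\alpha-\beta)B_1B_2\,dt .
\end{align}
Since $d(y_1y_2)=y_2\,dy_1+y_1\,dy_2+B_1B_2\,dt$, the terms in $B_1B_2$ cancel in the differential of \eqref{eq:coord}, and $dz=2(Jy)^Tdy$.

Put $p:=2y^TB$ and $q:=2(Jy)^TB$, so that $p^2+q^2=4X|B|^2$. With $u=u_*$, Ito's formula gives
\begin{align*}
dX&=\{-2kX(1+4z^2)+|B|^2\}\,dt+p\,dw,\\
dz&=-4kXz\,dt+q\,dw,\\
d(z^2)&=\{-8kXz^2+q^2\}\,dt+2zq\,dw,\\
d(X-z^2)&=\{-2kX+|B|^2-q^2\}\,dt+(p-2zq)\,dw .
\end{align*}
The last two lines yield
\begin{align*}
\gen V&=2(X-z^2)(-2kX+|B|^2-q^2)+(p-2zq)^2-8kXz^2+q^2\\
&=-4kXN+(4X-2N)|B|^2+(1-2X+2z^2)q^2+(p-2zq)^2 .
\end{align*}
The third term is at most $(1+2z^2)(p^2+q^2)$. By the Cauchy--Schwarz inequality, the fourth is at most $(1+4z^2)(p^2+q^2)$. Together they are at most $(8+24z^2)X|B|^2$. Hence, by \eqref{eq:c} and the choice of $k$,
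\begin{align*}
\gen V\le-4X\{kN-(3+6z^2)|B|^2\}-2N|B|^2\le-4XN-2N|B|^2 .
\end{align*}
For $x\ne0$, one has $N>0$, and \eqref{eq:B} shows that $X$ and $B$ do not both vanish. This proves \eqref{eq:key}.

Since $u_*$ is smooth and $u_*(0)=0$, statement 1 follows from \eqref{eq:key}, and statement 2 follows from \eqref{eq:B}. The closed-loop system \eqref{eq:ito} has $C^1$ coefficients that vanish at the origin, so Lemma~\ref{lem:test} gives statement 3.
\end{proof}

This completes the proof of the stabilization result. Sontag's formula was not needed, but the form of controller used in \cite{ntwy} is easily recovered.

\begin{corollary}\label{cor:sontag}
Under the assumptions of Theorem~\ref{the:main}, let $F$ be the value of $\gen V$ for $u=0$, and let $G:=|L_gV|^2$ and $S:=\sqrt{F^2+G^2}$. Define
\begin{align*}
u_s:=-\frac{F+S}{G}\,(L_gV)^T\ \text{ if }G\neq0,\qquad u_s:=0\ \text{ if }G=0 .
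\end{align*}
Then statements 2 and 3 of Theorem~\ref{the:main} hold with $u_s$ in place of $u_*$.
\end{corollary}

\begin{proof}
Let $x\ne0$. By \eqref{eq:key}, $F<\sqrt G\,|u_*|$. Hence $S>0$ and $S-F>0$, so that $u_s=-G(S-F)^{-1}(L_gV)^T$ is $C^1$ off the origin. From $0\le F+S\le2\max\{F,0\}+G$, one gets $|u_s|\le2|u_*|+\sqrt G$, which tends to $0$ as $x\to0$. Finally, $u=u_s$ gives $\gen V=-S<0$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{remark}
Every diffusion coefficient admitted in \cite[Theorem 5]{ntwy} satisfies \eqref{eq:B}. Here ``once differentiable'' is read as $C^1$, as in the proof of Theorem~4 there. That paper requires in addition that both components of $B$ be nonzero on $M\setminus\{0\}$, that $(\beta-\alpha)B_1B_2x_3\ge0$, and, for continuity, that its limit conditions (44) and (45) hold. None of these is used above.
\end{remark}

\begin{remark}\label{rem:V2}
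Theorems 5--7 and Corollary 1 of \cite{ntwy} are phrased for the particular function
\begin{align*}
V_2=2x_3^2-s(1+x_3^2)+2s^{1+x_3^2/2},\qquad s:=\tfrac12(x_1^2+x_2^2).
\end{align*}
Theorem~\ref{the:main} and Corollary~\ref{cor:sontag} give their conclusions with $V$ in place of $V_2$. Some replacement is necessary if all the parameters and diffusion coefficients of \cite[Theorem 5]{ntwy} are to be covered.

Indeed, take the chained system $b_1=b_2=b_3=1$, $b_4=0$, and $B=(3-2x_1^2)(x_3,-x_3^2)^T$, which meets the hypotheses of that theorem. On the plane $x_3=\sqrt2$, the function $V_2=4-3s+2s^2$ is minimal at $s=3/4$. At $x^*=(\sqrt{3/2},0,\sqrt2)^T$, both columns of $g$ are tangent to this plane, so $L_gV_2(x^*)=0$. Also $B(x^*)=0$. Hence $\gen V_2(x^*)=0$ for every $u$, and $x^*$ is a rest point of the Sontag-type closed loop built from $V_2$.

This difficulty does not occur when $\alpha\beta>0$. Regard $V_2$ as a function of $(s,x_3)$ with $s>0$. Its $x_3$-derivative is $x_3$ times
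\begin{align*}
4-2s+2s^{1+x_3^2/2}\log s\ \ge\ 4-2s+2s\log s\ \ge\ 2,
\end{align*}
and its $s$-derivative equals $1$ when $x_3=0$. The vector $L_gV_2$ is this nonzero gradient multiplied by a matrix of determinant $-(\beta x_1^2+\alpha x_2^2)$. It therefore vanishes only on $M$, which is the set examined in \cite{ntwy}.
\end{remark}

\section{Design Example}\label{sec:example}

Take $B=(z,0)^T$ and $c=1$. Then $k=4+6z^2$ and $v=(y_2z,0)^T$, and the law \eqref{eq:input} with \eqref{eq:law} becomes
\begin{align*}
u_{c_1}\,dt&=\big[y_2z-(4+6z^2)\{(1+4z^2)y_1-2zy_2\}\big]\,dt+z\circ dw,\\
u_{c_2}&=-(4+6z^2)\{(1+4z^2)y_2+2zy_1\}.
\end{align*}
This law is polynomial, and only one input carries noise. By Theorem~\ref{the:main}, it gives $\gen V\le-2N^2$ and global asymptotic stability in probability for every system \eqref{eq:brockett}. For the original integrator, where all $b_i=1$, one substitutes $y=(x_1,x_2)^T$ and $z=-2x_3$. For the chained system of Remark~\ref{rem:V2}, one substitutes $y=(x_1,x_2)^T$ and $z=2x_1x_2-4x_3$.

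\section{Conclusion}\label{sec:conclusion}

Global asymptotic stabilization in probability of the system \eqref{eq:brockett} by a continuous stochastic feedback law has been reduced to the single inequality \eqref{eq:key}. The argument applies to every diffusion coefficient satisfying \eqref{eq:B}, and the choice $B=(z,0)^T$ gives a polynomial stabilizer.

\end{document}
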